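# A Square-Root Law for the Label Complexity of Coregularized Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

Coregularized multiple kernel learning uses unlabeled samples in the hope of saving labels. We determine how many labels they save in the task of learning the kernels. Take the squared loss, $N$ candidate pairs of kernels, regularization parameter $1/D$, and agreement weight $\lambda$. With $m$ labeled and $u$ unlabeled samples, the minimax excess value of the selected pair is, up to absolute constants,

$$\min\Big\{1,\ \sqrt{\tfrac{\ln N}{m}}+\tfrac{\sqrt{D\ln N}}{m}+\sqrt{\tfrac{(1+\lambda)D\ln N}{m+u}}\Big\}.$$

Only boundedness of the kernels and labels is assumed. At a fixed accuracy, unlabeled samples therefore reduce the number of labels from $D\ln N$ to $\sqrt{D\ln N}+\ln N$. This can be far too few to train even one predictor. The phenomenon is specific to quadratic losses: for the hinge loss, the logistic loss, and the other nonquadratic convex margin losses, choosing between two kernels takes at least order $D/\ln D$ labels, even if the input distribution is known. Our main tool is a trimmed U-statistic that satisfies the Hanson–Wright inequality under finite variance alone.

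## 1. Introduction

Multiple kernel learning is a minimization in two layers. The outer layer chooses a kernel from a prescribed class, and the inner layer chooses a function in the corresponding Hilbert space [1]. Ying and Campbell [2] bounded its generalization error by means of Rademacher chaos complexity. Coregularization adds a second view and penalizes the disagreement of the two views on unlabeled samples. Rosenberg and Bartlett [3] analyzed it for fixed kernels, and Wu and Hu [4] combined the two analyses for learned kernels.

The motivation of this line of work is that unlabeled samples should replace labels. The bounds do not show that they do so in the worst case. For example, the gain in [4] vanishes when the two views have the same kernel class and regularization parameter. For the inner layer this is unavoidable: with regularization parameter $1/D$, training a predictor can take order $D$ labels even when the input distribution is known.

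In this paper, we show that the outer layer behaves differently.

1. For the squared loss, we find the minimax rate of learning the kernels in all five parameters $m,u,N,D,\lambda$. Unlabeled samples reduce the number of labels to its square root, with no assumption linking the inputs to the labels. The rate is attained in polynomial time.
2. The saving extends to infinite classes. In particular, learning convex combinations of $p\le D$ base kernels to a fixed small accuracy takes $\Theta(\sqrt{pD})$ labels.
3. Among convex margin losses, only the quadratic ones allow a polynomial saving.

The sharp dependence on $N$ rests on a new deviation inequality for U-statistics with heavy tails.

Section 2 gives the notations and definitions. Section 3 reviews earlier work. Section 4 states the results, and Section 5 proves them. Section 6 compares them with known special cases, and Section 7 concludes.

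## 2. Notations and Definitions

We use the following conventions.

- (i) $\mathbb N_n=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.
- (ii) $P$ is a distribution of $z=(x,y)\in\mathcal X\times[-1,1]$ with marginal $P_{\mathcal X}$, and $\eta(x)=E[y\mid x]$. We observe $m$ samples from $P$ and $u$ samples from $P_{\mathcal X}$, all independent. Measurability and separability are assumed throughout.
- (iii) Every kernel satisfies $K(x,x)\le1$, and $\|\cdot\|_K$ is the norm of its reproducing kernel Hilbert space $\mathcal H_K$. We fix $\gamma\in(0,1]$ and $\lambda\ge0$, and put $D=1/\gamma$ and $\Lambda=(1+4\lambda)D$.
- (iv) For a function $h$ of two independent variables, $\|h\|_2$ is its $L^2$ norm and $\|h\|_{\rm op}$ is the norm of its integral operator on $L^2$. Hilbert norms are written $|\cdot|$, and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.
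- (v) $d_H$ is the Hamming distance. TV and KL are the total variation distance and the Kullback–Leibler divergence, so ${\rm TV}\le\sqrt{{\rm KL}/2}$.

**Definition 1 (Value).** The value of a pair $\mathbf K=(K_1,K_2)$ is the population optimum of the inner layer:

$$V(\mathbf K)=\min_{f^1\in\mathcal H_{K_1},\,f^2\in\mathcal H_{K_2}}\Big\{E\,\ell\Big(\frac{f^1(x)+f^2(x)}2,y\Big)+\frac\gamma2\big(\|f^1\|_{K_1}^2+\|f^2\|_{K_2}^2\big)+\lambda E\big(f^1(x)-f^2(x)\big)^2\Big\}.\tag{1}$$

Unless stated otherwise, $\ell(f,y)=(f-y)^2$, and then $V\in[0,1]$.

**Remark 1.** Unequal regularization parameters can be absorbed by rescaling a kernel. Averaging the squared losses of the two views amounts to replacing $\lambda$ by $\lambda+1/4$. For every loss and every $\lambda$,

$$V(K,K)=\min_f\{E\ell(f(x),y)+\gamma\|f\|_K^2\},$$

so single-view kernel learning is included.

**Definition 2 (Minimax Excess).** The excess of a candidate pair is its value minus the infimum of the values of all candidates. A selector maps the samples to a candidate, possibly at random. It has accuracy $\epsilon$ if, for every $P$, its output has excess at most $\epsilon$ with probability at least $9/10$. Let $\mathcal E(m,u,N)$ be the infimum of the $\epsilon$ such that every list of at most $N$ pairs, on every input space, admits a selector of accuracy $\epsilon$.

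**Definition 3 (Smoothed Kernel).** In $\mathcal H_{K_1}\oplus\mathcal H_{K_2}$, put

$$\phi(x)=\sqrt{D/2}\,\big(K_1(x,\cdot),K_2(x,\cdot)\big),\qquad\psi(x)=\sqrt{2D}\,\big(K_1(x,\cdot),-K_2(x,\cdot)\big).$$

Let $S(x)=\phi(x)\otimes\phi(x)+\lambda\,\psi(x)\otimes\psi(x)$. Then $|\phi|^2\le D$ and $\|S\|\le\Lambda$. Put $T=E\,\phi\otimes\phi$ and $\Sigma=ES$, and let $\hat T,\hat\Sigma$ be the corresponding averages over the unlabeled samples. With $M=(I+\hat\Sigma)^{-1}$, define

$$A(x,x')=\langle\phi(x),M\phi(x')\rangle,\qquad\hat H^2=\frac1{u^2}\sum_{i,j=m+1}^{m+u}A(x_i,x_j)^2=\|M^{1/2}\hat TM^{1/2}\|_{\rm HS}^2.\tag{2}$$

Both are computable from Gram matrices and use no labels. The operator $M^{1/2}\hat TM^{1/2}$ has norm at most $1$ and trace at most $D$, so $\hat H^2\le D$. Moreover, $\hat H$ is nonincreasing in $\lambda$.

Substituting $w=\sqrt{\gamma/2}\,(f^1,f^2)$ in (1) gives, for the squared loss,

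$$V=Ey^2-G,\qquad G=\langle\mu,(I+\Sigma)^{-1}\mu\rangle\in[0,1],\qquad\mu=E[y\phi(x)].\tag{3}$$

**Definition 4 (Trimmed U-Statistic).** Let $h(z,z')$ be a real function, let $\delta\in(0,1)$ and $B=4\lceil\log_2(8/\delta)\rceil$, and suppose $m\ge2B$. Form disjoint blocks $Z_1,\dots,Z_B,Z_1',\dots,Z_B'$ of $\lfloor m/(2B)\rfloor$ labeled samples each. Let $\bar h_{ij}$ be the average of $h$ over $Z_i\times Z_j'$, and let ${\rm av}(I,J)$ be the average of $\bar h_{ij}$ over $I\times J$. Define

$$\hat U_\delta(h)=\min_{I,J}\ \max_{I',J'}\ {\rm av}(I\cap I',\,J\cap J'),\tag{4}$$

where all four sets range over the subsets of $\mathbb N_B$ with at least $3B/4$ elements. If $m<2B$, put $\hat U_\delta(h)=0$. The statistic is computable in time polynomial in $m$ and $1/\delta$.

We use two known inequalities.

**Lemma 1** ([7, Theorem 3.1.1]). *Let $Z=(Z_1,\dots,Z_B)$ have independent coordinates, and let $\Pr(Z\in\mathcal A)\ge1/2$. With probability at least $1-4\cdot2^{-k}$, there are $a,a'\in\mathcal A$ such that $Z_i\in\{a_i,a_i'\}$ for all but at most $k$ indices $i$.*

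**Lemma 2** (Talagrand's inequality [8] for a Hilbert norm). *Let $\xi_1,\dots,\xi_u$ be independent copies of a Hilbert-space vector $\xi$. Suppose $|\xi|\le R$, $E|\xi|^2\le s^2$, and $\sup_{|v|\le1}E\langle v,\xi\rangle^2\le s_*^2$. With probability at least $1-e^{-t}$,*

$$\Big|\frac1u\sum_i\xi_i-E\xi\Big|\le C\Big(\frac s{\sqrt u}+s_*\sqrt{\frac tu}+\frac{Rt}u\Big).$$

## 3. Related Work

The bounds in [2, 4–6] control kernels and functions together. If the agreement gain is dropped, the bound of [4] has the form

$$\sqrt{D\big(\mathcal U_m(\mathcal K)+\mathcal U_m(\mathcal K')+1\big)/m},\tag{5}$$

up to the Lipschitz constant and a confidence term. Here $\mathcal U_m$ is the Rademacher chaos complexity. The summand $1$ comes from the diagonals of the kernel matrices and forces $m\gtrsim D$. Alignment methods [9] choose the kernel separately, but they optimize a criterion different from (1).

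It is known that a quadratic functional can be estimated from fewer samples than the underlying function, by deleting diagonal terms [10]. In $d$-dimensional linear regression with known covariance, order $\sqrt d$ samples suffice to estimate the explained variance, under distributional assumptions on the design [11–13]. The closest work is that of Kong and Valiant [13]. They point out that unlabeled samples can supply the covariance, prove lower bounds for unknown covariance, and also treat the logistic model with Gaussian inputs. Foster, Krishnamurthy, and Luo [14] use such an estimator for model selection in contextual bandits. Testing a model before paying to train it is also the aim of active testing [15, 16].

**Remark 2.** We take from these works the idea of whitening with unlabeled samples and then forming a U-statistic. Our problem differs in two ways.

(1) The distribution is arbitrary, so the whitened features may have heavy tails.

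(2) Selection among $N$ candidates requires failure probability of order $1/N$. The exponential inequality for ordinary U-statistics [17] and the median-of-means bound [18] both lead to $\sqrt D\ln N$ labels. This is no better than $D$ once $\ln N\ge\sqrt D$. We need $\sqrt{D\ln N}$, a dependence previously obtained for identity testing of discrete distributions [19].

Definition 4 draws on trimmed means [20] and resilience [21]. Lemma 4 below is a version of the cut-norm sampling argument of [22]. The method of two nearly indistinguishable priors, used for Theorem 4, is classical in functional estimation [23, 24].

## 4. Label Complexity Bounds

Our main result is the following.

**Theorem 1.** *For all $m\ge1$, $u\ge0$, $N\ge2$, $D\ge1$, and $\lambda\ge0$,*

$$c\,\mathcal R\le\mathcal E(m,u,N)\le C\,\mathcal R,\qquad\mathcal R=\min\Big\{1,\ \sqrt{\frac{\ln N}m}+\frac{\sqrt{D\ln N}}m+\sqrt{\frac{\Lambda\ln N}{m+u}}\Big\}.\tag{6}$$

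*The upper bound is attained with a number of arithmetic operations and kernel evaluations that is polynomial in $m,u,N$.*

Thus, up to constants, a small accuracy $\epsilon$ is attainable exactly when

$$m\gtrsim\frac{\sqrt{D\ln N}}\epsilon+\frac{\ln N}{\epsilon^2}\qquad\text{and}\qquad m+u\gtrsim\frac{\Lambda\ln N}{\epsilon^2}.$$

The upper bound comes from a data-dependent confidence interval, in which the agreement of the views enters through $\hat H$. From now on, $t=\ln(e/\delta)$.

**Theorem 2.** *Fix a pair $\mathbf K$ and let $u\ge1$. Put $h(z,z')=y^2-yy'A(x,x')$, and let $\hat V$ be $\hat U_{\delta/4}(h)$ clipped to $[0,1]$. For every $P$, with probability at least $1-\delta$,*

$$|\hat V-V(\mathbf K)|\le C\bigg(\sqrt{\frac tm}+\frac{\hat H\sqrt t}m+\sqrt{\frac{\Lambda t}u}+\sqrt{\frac{Dt}{m\sqrt u}}\bigg).\tag{7}$$

Theorem 2 rests on a general inequality.

**Theorem 3.** *Let $P$ be a distribution on any space and let $h\in L^2(P\otimes P)$. Write its Hoeffding decomposition as $h=Eh+h_1(z)+h_2(z')+h_0(z,z')$, where the last three terms have mean zero in each of their arguments. If $m\ge2B$, then with probability at least $1-\delta$,*

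$$|\hat U_\delta(h)-Eh|\le C\Big(\big(\|h_1\|_2+\|h_2\|_2\big)\sqrt{\frac tm}+\frac{\|h_0\|_2\sqrt t+\|h_0\|_{\rm op}\,t}m\Big).\tag{8}$$

The right side is the Hanson–Wright bound for the corresponding Gaussian chaos. The bound of [18] has $\|h_0\|_2\,t$ in place of the last numerator.

The next theorem shows that the loss cannot be changed. Let $y\in\{\pm1\}$ and $\ell(f,y)=L(yf)$. Assume that $L:\mathbb R\to[0,\infty)$ is convex, grows at most exponentially, and is differentiable at $0$ with $L'(0)<0$. If $L$ is a quadratic polynomial, then $\ell$ is a rescaled squared loss plus a constant, and Theorem 1 applies.

**Theorem 4.** *If $L$ is not a quadratic polynomial, there are $\epsilon_L,c_L>0$ with the following property. For every sufficiently large $D$ and every $\lambda$, there are two pairs of kernels such that any selector of accuracy $\epsilon_L$ needs $m\ge c_LD/\ln D$ labels, even if it knows $P_{\mathcal X}$.*

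We give two consequences. The first concerns the infinite classes studied in [2, 4, 5].

**Corollary 1.** *Let the candidates be $\mathcal K\times\mathcal K'$, and let $\epsilon<1/2$. Consider either of two cases:*

*(a) Both classes are convex hulls of $p$ kernels, and $k=p\ln(1/\epsilon)$.*

*(b) Both classes have pseudo-dimension at most $d$, where $d\ge1$, and $k=d\ln(\Lambda/\epsilon)$.*

*Accuracy $\epsilon$ is attained with $C(\sqrt{Dk}/\epsilon+k/\epsilon^2)$ labels and ${\rm poly}(k,\Lambda,1/\epsilon)$ unlabeled samples. In case (a), if $2\le p\le D$ and $\epsilon\le c$, there are base kernels for which $c\sqrt{pD}/\epsilon$ labels are necessary, whatever $u$ is.*

The second concerns the generalization error of a predictor that has not yet been trained. A linear rule with $n$ labels outputs $\hat f=\sum_{i\le n}y_iW_i$, where the functions $W_i\in L^2(P_{\mathcal X})$ depend on inputs only. We call it $\beta$-bounded if, almost surely, $\|\sum_ia_iW_i\|_2^2\le\frac\beta n\sum_ia_i^2$ for all $a\in\mathbb R^n$.

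**Corollary 2.** *Suppose $P_{\mathcal X}$ is known and $\beta\ge1$. The expected generalization error $E(y-\hat f(x))^2$ of a $\beta$-bounded linear rule with $n$ labels can be estimated from $m$ labels within $C\beta(\sqrt{t/m}+\sqrt{nt}/m)$, with probability at least $1-\delta$.*

**Remark 3.** Coregularized least squares is a linear rule. Its solution satisfies $\langle w,(I+T_n)w\rangle\le\frac1n\sum_iy_i^2$, where $T_n$ is the average of $\phi\otimes\phi$ over the $n$ training inputs. Hence it is $2$-bounded if its output is set to zero outside the event $T\preceq2T_n+I$. By the operator Bernstein inequality [25], this event has probability at least $1-\delta$ when $n\ge CD\ln(eD/\delta)$.

## 5. Proofs

We first prove four lemmas.

**Lemma 3.** *Let $Z_1,\dots,Z_B$ be independent. For $I\subseteq\mathbb N_B$, let $\Phi(I)\ge0$ depend only on $(Z_i)_{i\in I}$, and suppose $\Phi$ is monotone and subadditive in $I$. With probability at least $1-4\cdot2^{-k}$, some $I$ with $|I|\ge B-k$ satisfies $\Phi(I)\le4E\Phi(\mathbb N_B)$.*

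*Proof.* Apply Lemma 1 to $\mathcal A=\{\Phi(\mathbb N_B)\le2E\Phi(\mathbb N_B)\}$. Let $I_1$ and $I_2$ be the sets of indices on which $Z$ agrees with $a$ and with $a'$. By monotonicity, $\Phi(I_1)$ and $\Phi(I_2)$ are at most $2E\Phi(\mathbb N_B)$. Take $I=I_1\cup I_2$. $\square$

**Lemma 4.** *Let $Z_i,Z_j'$, $i,j\in\mathbb N_B$, be i.i.d., let $g$ be square integrable, and put*

$$\Phi(I,J)=\max_{s\in[-1,1]^I,\ s'\in[-1,1]^J}\ \sum_{i\in I,\,j\in J}s_is_j'\,g(Z_i,Z_j').$$

*Then $E\Phi(\mathbb N_B,\mathbb N_B)\le B^2\|g\|_{\rm op}+4B^{3/2}\|g\|_2$.*

*Proof.* Let $\sigma_j$ be independent Rademacher variables. For any class $\mathcal F$, symmetrization and contraction [26] give

$$E\sup_{f\in\mathcal F}\sum_j|f(Z_j')|\le B\sup_{f\in\mathcal F}\|f\|_2+2E\sup_{f\in\mathcal F}\sum_j\sigma_jf(Z_j').\tag{9}$$

Given the $Z_i$, apply this to $\mathcal F=\{\sum_is_ig(Z_i,\cdot):s\in[-1,1]^B\}$. After averaging over the $Z_i$, the left side is $E\Phi(\mathbb N_B,\mathbb N_B)$, and the last term is

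$$2\sum_iE\Big|\sum_j\sigma_jg(Z_i,Z_j')\Big|\le2B^{3/2}\|g\|_2.$$

Also $\sup_{\mathcal F}\|f\|_2=\sup_{\|\varphi\|_2\le1}\sum_i|\langle g(Z_i,\cdot),\varphi\rangle|$. By (9) again, the expectation of this quantity is at most

$$B\|g\|_{\rm op}+2E\Big\|\sum_i\sigma_ig(Z_i,\cdot)\Big\|_2\le B\|g\|_{\rm op}+2\sqrt B\,\|g\|_2.$$

Combining the two estimates proves the lemma. $\square$

**Lemma 5** (Assouad's method [24]). *For each $\omega\in\{0,1\}^b$, fix a prior on distributions $P$, and let $\mathbb P_\omega$ be the resulting law of the samples. Suppose ${\rm TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/2$ whenever $d_H(\omega,\omega')=1$. Suppose also that each candidate $\mathbf K$ is assigned a word $\omega(\mathbf K)$ such that its excess is at least $a\,d_H(\omega(\mathbf K),\omega)/b$ on the support of the prior of $\omega$. Then no selector has accuracy less than $a/8$.*

*Proof.* Draw $\omega$ uniformly. Each bit of the selected word is wrong with probability at least $1/4$, so $Ed_H\ge b/4$. Since $d_H\le b$, we get $\Pr(d_H\ge b/8)\ge1/7>1/10$. The same inequality then holds for some fixed $P$. $\square$

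**Lemma 6.** *Let $L$ be as in Theorem 4, and put $\Psi(s)=\max_w\{sw-w^2-L(w)\}$. There are probability densities $\nu_0,\nu_1$ with the same finite second moment such that*

$$\Delta:=\int\Psi\,(\nu_0-\nu_1)>0,\qquad{\rm TV}\big(\nu_0*\mathcal N(0,v),\ \nu_1*\mathcal N(0,v)\big)\le C_Le^{-v/C_L}\quad\text{for all }v>0.$$

*Proof.* We have $-L(0)\le\Psi(s)\le s^2/4$. If $\Psi$ were a polynomial, it would have degree at most two. Its convex conjugate $w^2+L(w)$, being finite everywhere, would then be quadratic, which is excluded. So the Fourier transform of the tempered distribution $\Psi$ is not supported at the origin.

Hence there is a Schwartz function $q$ with $\int\Psi q\ne0$ whose Fourier transform $\hat q$ has compact support avoiding $0$. Taking a real or imaginary part and rescaling, we may assume that $q$ is real, $\int|q|=2$, and $\int\Psi q>0$. All moments of $q$ vanish. Its positive and negative parts $\nu_0,\nu_1$ are therefore probability densities with equal moments.

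The function $F=q*\mathcal N(0,v)$ has Fourier transform $\hat F(\xi)=\hat q(\xi)e^{-v\xi^2/2}$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|F\|_1\le C(\|\hat F\|_2+\|\hat F'\|_2)$. This decays exponentially in $v$, because $\hat q$ vanishes near $0$. $\square$

**Proof of Theorem 3.** Let $n=\lfloor m/(2B)\rfloor$ and $g(Z_i,Z_j')=\bar h_{ij}-Eh$. The map $\varphi\mapsto n^{-1/2}\sum_{a\le n}\varphi(z_a)$ is an isometry from the mean-zero functions in $L^2(P)$ into $L^2(P^n)$. Averaging over blocks therefore divides $\|h_1\|_2$ and $\|h_2\|_2$ by $\sqrt n$, and it divides both norms of $h_0$ by $n$. Thus

$$\|g\|_{\rm op}+\frac{\|g\|_2}{\sqrt B}\le\frac{2(\|h_1\|_2+\|h_2\|_2)}{\sqrt n}+\frac{\|h_0\|_{\rm op}}n+\frac{\|h_0\|_2}{n\sqrt B}.\tag{10}$$

The function $\Phi(I,J)$ of Lemma 4 is monotone and subadditive in each argument. Apply Lemma 3 with $k=B/4$ to $I\mapsto E_{Z'}\Phi(I,\mathbb N_B)$. This yields a set $I_0$ determined by the $Z_i$. Then, given the $Z_i$, apply Lemma 3 to $J\mapsto\Phi(I_0,J)$. With probability at least $1-8\cdot2^{-B/4}\ge1-\delta$, we obtain $I_0,J_0$ of size at least $3B/4$ such that

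$$\Phi(I_0,J_0)\le16\big(B^2\|g\|_{\rm op}+4B^{3/2}\|g\|_2\big).$$

For any admissible $I,J$, the sets $I\cap I_0$ and $J\cap J_0$ have at least $B/2$ elements. Hence

$$|{\rm av}(I\cap I_0,J\cap J_0)-Eh|\le4\Phi(I_0,J_0)/B^2.$$

Choosing $(I_0,J_0)$ in the minimum of (4) bounds $\hat U_\delta(h)$ from above. Choosing it in the maximum bounds $\hat U_\delta(h)$ from below. Now (8) follows from (10), since $n\ge m/(4B)$ and $B\le Ct$. $\square$

Note that $h_0$ is obtained from $h$ by orthogonal projections in each variable. So both norms of $h_0$ are at most those of $h$. Also, $\|h_1\|_2$ and $\|h_2\|_2$ are at most $\|h\|_{\rm op}$.

**Proof of Theorem 2.** We may assume that $t/m$, $\Lambda t/u$, and $Dt/(m\sqrt u)$ are below a small absolute constant, since otherwise (7) is trivial. We apply Lemma 2 three times, each with failure probability $\delta/4$.

*Bias.* Let $w=(I+\Sigma)^{-1}\mu$. By (3), $|w|^2+\langle w,\Sigma w\rangle\le1$. The vector $\xi=S(x)w$ satisfies $|\xi|\le\Lambda$ and $E|\xi|^2\le\Lambda\langle w,\Sigma w\rangle\le\Lambda$. Thus $r=(\Sigma-\hat\Sigma)w$ satisfies $|r|\le C\sqrt{\Lambda t/u}\le1$.

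Put $\tilde G=\langle\mu,M\mu\rangle$. Since $M\mu=w+Mr$,

$$|\tilde G-G|=|\langle w+Mr,r\rangle|\le2|r|\le C\sqrt{\Lambda t/u}.\tag{11}$$

In particular $\tilde G\le3$. Given the unlabeled samples, $Eh=Ey^2-\tilde G$.

*Hilbert–Schmidt norm.* Taking $\xi=\phi\otimes\phi$ gives $\|T-\hat T\|_{\rm HS}\le CD\sqrt{t/u}$. Since $\|M\|\le1$,

$$\|A\|_2=\|M^{1/2}TM^{1/2}\|_{\rm HS}\le\hat H+CD\sqrt{t/u}.\tag{12}$$

*Operator norm.* Let $\tau=1+C_1D/\sqrt u$ and $v=(\tau I+T)^{-1/2}\phi(x)$, and take $\xi=v\otimes v$. Then $\|\xi\|_{\rm HS}\le D/\tau$ and $E\xi\preceq I$. If $\|F\|_{\rm HS}\le1$, then $E\langle v,Fv\rangle^2\le D\,E|Fv|^2\le D$. The deviation in Lemma 2 is therefore at most

$$C\Big(\frac D{\tau\sqrt u}+\sqrt{\frac{Dt}u}+\frac{Dt}u\Big)\le\frac12,$$

provided the absolute constant $C_1$ is large enough. It follows that $T-\hat T\preceq(\tau I+T)/2$. So $T\preceq2\hat T+\tau I\preceq2\tau M^{-1}$, and hence

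$$\|A\|_{\rm op}=\|M^{1/2}TM^{1/2}\|\le2\tau,\qquad E\langle\phi(x),M\mu\rangle^2\le2\tau\tilde G\le6\tau.\tag{13}$$

*Conclusion.* Integrating out one argument of $yy'A(x,x')$ leaves $y\langle\phi(x),M\mu\rangle$. Since $|y|\le1$, (13) gives $\|h_1\|_2+\|h_2\|_2\le C\sqrt\tau$ and $\|h_0\|_{\rm op}\le2\tau$. Also $\|h_0\|_2\le\|A\|_2$. Apply Theorem 3 given the unlabeled samples, and use (12):

$$|\hat U_{\delta/4}(h)-Eh|\le C\Big(\sqrt{\frac{\tau t}m}+\frac{\tau t}m+\frac{\hat H\sqrt t}m+\frac{Dt}{m\sqrt u}\Big).$$

Here $\tau t/m=t/m+C_1Dt/(m\sqrt u)$ is bounded. Together with (11), this proves (7). $\square$

**Proof of Theorem 1.** For the upper bound we may assume $m\ge2$. Erase the labels of $\lfloor m/2\rfloor$ samples. This leaves at least $m/2$ labeled and $(m+u)/3$ unlabeled samples. Apply Theorem 2 to each pair with $\delta=1/(10N)$, and select the pair with the smallest $\hat V$. We have $\hat H\le\sqrt D$, and the last term of (7) is the geometric mean of $\sqrt{Dt}/m$ and $\sqrt{Dt/u}$. This gives the upper bound in (6). The running time follows from Definitions 3 and 4.

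For the lower bound, put $b=\lfloor\log_2N\rfloor$. We apply Lemma 5 once for each term of (6). Below, $\omega$ is the true word, $\omega'$ is the word of a candidate, and $d_H=d_H(\omega,\omega')$.

*The first term.* Let $x=(g,s)$ be uniform on $\mathbb N_b\times\{0,1\}$. Let $y\in\{\pm1\}$ have conditional mean

$$\eta(x)=\tfrac14+\beta\,1\{s=\omega_g\},\qquad\beta=\tfrac14\min\{1,\sqrt{b/m}\}.$$

The candidate $\omega'$ is $(a\otimes a,a\otimes a)$ with $a(x)=1\{s=\omega_g'\}$. For this candidate,

$$G=\frac{(Ea\eta)^2}{Ea^2+\gamma}=\frac{\big(1/4+\beta(1-d_H/b)\big)^2}{2+4\gamma}.$$

Its excess is thus at least $\beta d_H/(12b)$. Neighboring words have ${\rm KL}\le2m\beta^2/b\le1/8$. Hence $\mathcal E\ge c\min\{1,\sqrt{b/m}\}$.

*The second term.* If $b>D$, this term is covered by the first. So let $b\le D$ and $n=\lfloor D/b\rfloor$. An input $x=(k,\sigma)$ consists of a uniform cell $k\in\mathbb N_n$ and independent uniform signs $\sigma_{gs}$, for $(g,s)\in\mathbb N_b\times\{0,1\}$. For a probability vector $\theta$, put

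$$K_\theta(x,x')=1\{k=k'\}\sum_{g,s}\theta_{gs}\,\sigma_{gs}\sigma_{gs}'.\tag{14}$$

The candidates are the $2^b$ pairs $(K_\theta,K_\theta)$ with $\theta_{gs}=1\{s=\omega_g'\}/b$. For later use we allow every $\theta$, and let $\omega_g'$ be an index $s$ that maximizes $\theta_{gs}$.

The prior of $\omega$ draws independent uniform signs $\xi_{kg}$. The label $y\in\{\pm1\}$ then has conditional mean

$$\eta(x)=\beta\sin\Big(b^{-1/2}\sum_g\xi_{kg}\sigma_{g\omega_g}\Big),\qquad\beta^2=\min\Big\{\frac14,\ \frac{b\sqrt n}{8m}\Big\}.$$

The functions $\sqrt n\,1\{k=j\}\sigma_{gs}$ are orthonormal eigenfunctions of $K_\theta$ with eigenvalues $\theta_{gs}/n$. Their inner products with $\eta$ are $n^{-1/2}\rho\,\xi_{jg}1\{s=\omega_g\}$, where

$$\rho=\beta\sin(b^{-1/2})\cos^{b-1}(b^{-1/2})\ge0.4\,\beta/\sqrt b.$$

Write $z_g=b\theta_{g\omega_g}$, $z_g'=b\theta_{g,1-\omega_g}$, and $v=bn\gamma\in[1/2,1]$. Then $G=\rho^2\sum_gz_g/(z_g+v)$. Since $\sum_g(z_g+z_g'-1)=0$, the excess over the candidate with all $z_g=1$ is

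$$\rho^2\sum_g\Big(\frac1{1+v}-\frac{z_g}{z_g+v}\Big)=\frac{v\rho^2}{(1+v)^2}\sum_g\Big(\frac{(z_g-1)^2}{z_g+v}+z_g'\Big).\tag{15}$$

If $\omega_g'\ne\omega_g$, then $z_g'\ge z_g$, and the last bracket is at least $1/6$. So the excess is at least $c\beta^2d_H/b$.

Now take two words that differ only at $g$. Condition on all inputs and on all $\xi_{kg'}$ with $g'\ne g$. Under either word, the addition formula for the sine shows that the $i$th label has mean $\alpha_i+\xi_{k_ig}\delta_i$. Here $\alpha_i$ is the same for both words, $|\alpha_i|\le1/2$, and $|\delta_i|\le\beta/\sqrt b$.

Compare each of the two laws with independent labels of means $\alpha_i$. Distinct cells are conditionally independent. In a cell with $r$ labeled samples,

$$1+\chi^2=\tfrac12\prod_i(1+d_i)+\tfrac12\prod_i(1-d_i),\qquad d_i=\frac{\delta_i^2}{1-\alpha_i^2}\le d:=\frac{2\beta^2}b.$$

This equals $1$ if $r\le1$, and it is always at most $\cosh(rd)\le e^{r^2d^2/2}$. The cell therefore contributes at most $\ln(1+\chi^2)\le r(r-1)d^2$ to KL. Summing over cells and averaging gives ${\rm KL}\le m^2d^2/n\le1/16$. Both laws are within $1/4$ of the comparison law in total variation, so Lemma 5 gives

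$$\mathcal E\ge c\beta^2\ge c\min\{1,\sqrt{Db}/m\}.$$

*The third term.* Put $\pi=1/(2\Lambda)$ and $\beta=\frac14\min\{1,\sqrt{\Lambda b/(m+u)}\}$. One input $o$ has probability $1-\pi$ and label $1$. The other inputs are $(g,s,r)\in\mathbb N_b\times\{0,1\}\times\{\pm1\}$, and their labels are uniform signs. Such an input has probability $\pi(1-\beta)/(4b)$ if $s=\omega_g$, and $\pi(1+\beta)/(4b)$ otherwise.

The candidate $\omega'$ is $(a_1\otimes a_1,a_2\otimes a_2)$, where

$$a_1(o)=a_2(o)=\sqrt\gamma,\qquad a_1(g,s,r)=1\{s=\omega_g'\},\qquad a_2(g,s,r)=r\,1\{s=\omega_g'\}.$$

The inputs with $s=\omega_g'$ have total probability $q=\frac\pi2(1-\beta+2\beta d_H/b)$. Write $f^1=(\alpha+\alpha')a_1$ and $f^2=(\alpha-\alpha')a_2$. The objective in (1) equals

$$1-2(1-\pi)\sqrt\gamma\,\alpha+\Big((2-\pi)\gamma+\frac q2(1+4\lambda)\Big)\alpha^2$$

plus a positive multiple of $\alpha'^2$. Therefore $G=(1-\pi)^2/(2-\pi+q\Lambda/2)$. Since $\pi\le1/2$ and $q\Lambda\le1/2$, the excess is at least $\beta d_H/(81b)$. Neighboring words have ${\rm KL}\le8(m+u)\pi\beta^2/b\le1/4$. Hence $\mathcal E\ge c\beta$.

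The largest of the three lower bounds is at least $c\,\mathcal R$. $\square$

**Proof of Theorem 4.** Take $\nu_0,\nu_1,\Delta$ from Lemma 6, and let $\varsigma^2$ be the common second moment. With $\zeta,\zeta'$ independent standard normal variables, put

$$\alpha=\varsigma^{-1}E[\zeta'\operatorname{sign}(\varsigma\zeta'+\zeta)]>0.$$

Let $\pi>0$ be a small constant, depending only on $L$, to be fixed below. Define $a$ by $(1-\pi)|L'(0)|\alpha a=\pi$, so that $a\le1$ for small $\pi$. Let $n$ be the largest even integer with $n\le\pi D$, and split $\mathbb N_n$ into halves $J_0,J_1$.

*The distributions.* A vector $s\in\mathbb R^n$ determines $P$ as follows.

- With probability $\pi$, the input is a uniform index $j\in\mathbb N_n$, and $y=1$.
- Otherwise the input is a standard Gaussian vector $x\in\mathbb R^n$, and $y=\operatorname{sign}(\langle s,x\rangle/\sqrt n+\zeta)$.

The marginal does not depend on $s$. Under the first prior, the $s_j$ are independent, with law $\nu_0$ on $J_0$ and $\nu_1$ on $J_1$. The second prior exchanges the halves.

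*The kernels.* Let $\varphi(j)=e_j$ and $\varphi(x)=ax/|x|$. Let $K^{(r)}$ be $\gamma n/\pi$ times the inner product of these features over the coordinates in $J_r$. It is bounded by $1$. By Remark 1, $V(K^{(r)},K^{(r)})$ is the minimum, over $w$ supported on $J_r$, of

$$Q(w)=(1-\pi)\,EL\Big(ay\frac{\langle w,x\rangle}{|x|}\Big)+\frac\pi n\sum_{j=1}^n\big(L(w_j)+w_j^2\big),$$

where the expectation is over the Gaussian component.

*The values differ.* By rotation invariance, $E[yx/|x|]=\alpha_ns/n$, where

$$\alpha_n=\frac{\sqrt n}{|s|}\,E\Big[\frac{\sqrt n\,x_1}{|x|}\operatorname{sign}\Big(\frac{|s|}{\sqrt n}x_1+\zeta\Big)\Big].$$

Under either prior, $|s|^2/n\to\varsigma^2$, and hence $\alpha_n\to\alpha$, in probability. Let $Q_0$ be $Q$ with $L$ replaced in the first term by its tangent at $0$. Then $Q\ge Q_0$, and the choice of $a$ gives

$$\min Q_0=\Big(1-\frac\pi2\Big)L(0)-\frac\pi n\sum_{j\in J_r}\Psi\Big(\frac{\alpha_n}\alpha s_j\Big).\tag{16}$$

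Comparison with $w=0$ shows that the maximizer defining $\Psi(v)$ has absolute value at most $|v|+\sqrt{L(0)}$. The same bound holds for $\Psi'(v)$. Two facts follow.

First, by the law of large numbers, the last term of (16) converges in probability to $\frac\pi2\int\Psi\nu$, where $\nu$ is the law used on $J_r$.

Second, with probability tending to one, the minimizer $w^*$ of $Q_0$ satisfies $|w^*|^2/n\le R^2$, where $R$ depends only on $L$. The variable $\langle w^*,x\rangle/|x|$ is then sub-Gaussian with variance proxy $R^2$. For every $\epsilon'>0$, the assumptions on $L$ give

$$L(v)-L(0)-L'(0)v\le\epsilon'|v|+C_{L,\epsilon'}\,v^2e^{C_L|v|}.$$

Hence $Q(w^*)-Q_0(w^*)=o(\pi)$ as $\pi\to0$, uniformly in $n$. Fix $\pi$ so that this difference is at most $\pi\Delta/8$.

With probability tending to one, the kernel whose half has law $\nu_0$ now has the smaller value, by at least $\pi\Delta/4$. A selector of accuracy $\epsilon_L=\pi\Delta/8$ would thus identify the prior with probability at least $9/10-o(1)$.

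*The priors are indistinguishable.* Let $m=\lfloor c'n/\ln n\rfloor$. Give the selector $m$ Gaussian inputs $x_i$ together with the real responses $\langle s,x_i\rangle/\sqrt n+\zeta_i$. From these it can simulate its labeled sample.

Pass from one prior to the other by changing the law of one $s_j$ at a time. Given the inputs and the other coordinates of $s$, a sufficient statistic for $s_j$ is $s_j$ plus Gaussian noise of variance $n/\sum_ix_{ij}^2$. This variance is at least $n/(2m)$, except with probability $e^{-m/8}$. By Lemma 6, the total variation distance between the two laws of the data is at most

$$n\big(C_Le^{-n/(2C_Lm)}+e^{-m/8}\big).$$

This tends to zero if $c'=c'(L)$ is small enough, which is a contradiction. $\square$

**Proof of Corollary 1.** In both cases we reduce to a finite list with $\ln N\le Ck$. We then apply Theorem 2 as in the proof of Theorem 1, adjusting the constants in $\epsilon$ and in the failure probability.

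(a) Let $R=p+\lceil p/\epsilon\rceil$, and keep the weight vectors whose entries are multiples of $1/R$. There are at most $(C/\epsilon)^p$ of them. Given $\theta$, round each $(R-p)\theta_j$ up and pad the total to $R$. This gives a grid point $\theta'\ge\theta/(1+\epsilon)$. Squared norms grow by a factor of at most $1+\epsilon$, so the value grows by at most $\epsilon$.

For the lower bound, use (14) with $b=\lfloor p/2\rfloor$. For $\bar\theta=(\theta+\theta')/2$,

$$\|(f^1+f^2)/2\|_{K_{\bar\theta}}^2\le\tfrac12\|f^1\|_{K_\theta}^2+\tfrac12\|f^2\|_{K_{\theta'}}^2.$$

Thus $V(K_\theta,K_{\theta'})\ge V(K_{\bar\theta},K_{\bar\theta})$. Assign to this pair the word of $\bar\theta$. The argument based on (15) then applies unchanged.

(b) Let $a,b\in L^2(P_{\mathcal X})$. Apply $-v^2\le v_0^2-2v_0v$ to the terms $-\langle w,\phi\rangle^2$ and $-\lambda\langle w,\psi\rangle^2$ in $G=\max_w\{2\langle\mu,w\rangle-\langle w,(I+\Sigma)w\rangle\}$, with $v_0=a$ and $v_0=b$ respectively. Maximizing over $w$ gives

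$$G\le\|a\|_2^2+\|b\|_2^2+\frac D2\sum_{j=1}^2E\big[r_j(x)K_j(x,x')r_j(x')\big],\qquad r_{1,2}=\eta-a\mp2\sqrt\lambda\,b.$$

Equality holds for $a=\langle w,\phi\rangle$ and $b=\sqrt\lambda\langle w,\psi\rangle$, where $w=(I+\Sigma)^{-1}\mu$. For this choice $\|a\|_2^2+\|b\|_2^2\le1$, so $\|r_j\|_2^2\le4(1+4\lambda)$. Using the optimal $a,b$ of one pair for another pair yields

$$|V(\mathbf K)-V(\mathbf K')|\le2\Lambda\big(\|K_1-K_1'\|_2+\|K_2-K_2'\|_2\big).$$

Put $r=c\epsilon/\Lambda$. A $[-1,1]$-valued class of pseudo-dimension $d$ has an $r$-net of size at most $(C/r)^{Cd}$ in $L^2$ of every probability measure. Moreover, ${\rm poly}(d,1/r)$ samples estimate all its squared $L^2$ distances within $r^2$, with probability at least $0.99$ [27]. Empirical nets built from fresh pairs of unlabeled points therefore give the required list. $\square$

**Proof of Corollary 2.** The Gram matrix $\Gamma_{ij}=\langle W_i,W_j\rangle$ satisfies $0\preceq\Gamma\preceq(\beta/n)I$. Define

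$$a(x,x')=\sum_iE[W_i(x)\mid x_i=x'],\qquad q(x)=\sum_iE[\Gamma_{ii}\mid x_i=x],$$

$$b(x,x')=\sum_{i\ne j}E[\Gamma_{ij}\mid x_i=x,\ x_j=x'].$$

These functions depend only on the rule and on $P_{\mathcal X}$. Expanding the square shows that the expected generalization error is $Eh$, where

$$h(z,z')=y^2\big(1+q(x)\big)+yy'\big(b(x,x')-2a(x,x')\big).$$

We have $0\le q\le\beta$. Jensen's inequality and the Cauchy–Schwarz inequality give

$$\|a\|_2^2\le nE\operatorname{tr}\Gamma\le\beta n,\qquad\|b\|_2^2\le n^2E\|\Gamma\|_{\rm HS}^2\le\beta^2n.$$

The operator of $a$ maps $\varphi$ to $E\sum_i\varphi(x_i)W_i$, so $\|a\|_{\rm op}\le\sqrt\beta$. The bilinear form of $b$ is $E\sum_{i\ne j}\Gamma_{ij}\varphi(x_i)\varphi'(x_j)$. The off-diagonal part of $\Gamma$ has norm at most $\beta/n$, so $\|b\|_{\rm op}\le\beta$.

Thus $\|h\|_{\rm op}\le C\beta$ and $\|h\|_2\le C\beta\sqrt n$. Theorem 3 gives the claim if $m\ge2B$. Otherwise the estimate $0$ suffices. $\square$

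## 6. Discussion

We now compare the results with the settings studied earlier.

(1) *Supervised multiple kernel learning.* For $u=0$ and bounded $\lambda$, the rate (6) is $\min\{1,\sqrt{D\ln N/m}\}$. It has the product form of (5), so that form cannot be avoided for the value (1) without unlabeled samples. This does not contradict the additive bound of [5], which concerns a bounded margin loss. Our third construction uses rare inputs on which the predictors are large. For Gaussian designs, related lower bounds for unknown covariance are given in [12, 13].

(2) *Learning the predictor.* Take the identity kernel on $D$ equally likely points, with labels fixed at random. Its value is $1/2$. With $D/4$ labels, every learner has expected squared error at least $3/4$. By contrast, Corollary 1 chooses a Gaussian bandwidth, a class of pseudo-dimension one [5], with $O(\sqrt{D\ln D})$ labels at fixed $\epsilon$ and $\lambda$. Corollary 2 predicts the error of a bounded linear rule trained on $n$ labels from $O(\sqrt n)$ labels.

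(3) *Coregularization.* In [3, 4], agreement helps by lowering the trace of a kernel matrix. In (7), it helps by lowering $\hat H$, the Hilbert–Schmidt norm that measures the size of the Rademacher chaos of $A$.

For example, suppose that $y$ is binary and that the two kernels act on views which are conditionally independent given $y$. On the subspace where $E[f^1\mid y]=0$, which has codimension at most two, we have $E(f^1-f^2)^2=E(f^1+f^2)^2$. So all but two eigenvalues of $(I+\Sigma)^{-1/2}T(I+\Sigma)^{-1/2}$ are at most $1/(1+4\lambda)$, and

$$\lim_{u\to\infty}\hat H^2\le2+\frac D{1+4\lambda}.$$

With $\lambda\ge D$ and enough unlabeled samples, $O(\ln N/\epsilon^2)$ labels then suffice.

(4) *Other losses.* For a Lipschitz loss, the usual Rademacher bound compares two single-view kernels to a fixed accuracy with $O(D)$ labels and no unlabeled samples. By Theorem 4, unlabeled samples can save at most a logarithmic factor for support vector machines and logistic regression. In particular, the square-root behavior found in [13] for the Gaussian logistic model does not extend to the regularized logistic value under arbitrary distributions.

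## 7. Conclusion

For the squared loss, we have determined the labeled and unlabeled sample complexity of selecting a pair of coregularized kernels from a finite list. Unlabeled samples reduce the number of labels to its square root, without any assumption relating inputs to labels. The saving extends to convex hulls and to classes of finite pseudo-dimension, and it fails for nonquadratic convex margin losses.

Two questions remain open. The selector for convex hulls takes time exponential in $p$, and we do not know whether $\sqrt{pD}$ labels suffice in polynomial time. For nonquadratic Lipschitz losses, a logarithmic gap remains between $D/\ln D$ and $D$.

## References

[1] G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan, "Learning the kernel matrix with semidefinite programming," *Journal of Machine Learning Research*, vol. 5, 2004.

[2] Y. Ying and C. Campbell, "Rademacher chaos complexities for learning the kernel problem," *Neural Computation*, vol. 22, 2010.

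[3] D. S. Rosenberg and P. L. Bartlett, "The Rademacher complexity of co-regularized kernel classes," in *AISTATS*, 2007.

[4] X. Wu and G. Hu, "Generalization bounds for coregularized multiple kernel learning," *Computational Intelligence and Neuroscience*, 2018.

[5] N. Srebro and S. Ben-David, "Learning bounds for support vector machines with learned kernels," in *COLT*, 2006.

[6] C. Cortes, M. Mohri, and A. Rostamizadeh, "Generalization bounds for learning kernels," in *ICML*, 2010.

[7] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, vol. 81, 1995.

[8] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *Comptes Rendus Mathématique*, vol. 334, 2002.

[9] C. Cortes, M. Mohri, and A. Rostamizadeh, "Algorithms for learning kernels based on centered alignment," *Journal of Machine Learning Research*, vol. 13, 2012.

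[10] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, 1988.

[11] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, vol. 101, 2014.

[12] N. Verzelen and E. Gassiat, "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, vol. 24, 2018.

[13] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *NeurIPS*, 2018.

[14] D. J. Foster, A. Krishnamurthy, and H. Luo, "Model selection for contextual bandits," in *NeurIPS*, 2019.

[15] M.-F. Balcan, E. Blais, A. Blum, and L. Yang, "Active property testing," in *FOCS*, 2012.

[16] A. Blum and L. Hu, "Active tolerant testing," in *COLT*, 2018.

[17] E. Giné, R. Latała, and J. Zinn, "Exponential and moment inequalities for U-statistics," in *High Dimensional Probability II*, Birkhäuser, 2000.

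[18] E. Joly and G. Lugosi, "Robust estimation of U-statistics," *Stochastic Processes and their Applications*, vol. 126, 2016.

[19] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Sample-optimal identity testing with high probability," in *ICALP*, 2018.

[20] G. Lugosi and S. Mendelson, "Robust multivariate mean estimation: the optimality of trimmed mean," *Annals of Statistics*, vol. 49, 2021.

[21] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: a criterion for learning in the presence of arbitrary outliers," in *ITCS*, 2018.

[22] M. Rudelson and R. Vershynin, "Sampling from large matrices: an approach through geometric functional analysis," *Journal of the ACM*, vol. 54, 2007.

[23] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

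[25] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statistics & Probability Letters*, vol. 127, 2017.

[26] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[27] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.
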